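# A Direct Proof of Solution Existence for Infinite Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schochetman, Smith and Tsui (1997) proved that a feasible, equality-constrained quadratic program in Hilbert space, with bounded operators and positive semi-definite cost, attains its minimum under two conditions: (1) the cost operator is coercive on the orthogonal complement of its kernel, and (2) the constraint operator maps that kernel onto a closed subspace. We prove this theorem in one paragraph, using a single minimizing sequence. No auxiliary program, change of norm, closedness lemma or best approximation theorem is invoked. We also give short proofs of their versions for finite-dimensional truncations and infinite horizon programs. Finally, we show that their production planning example, posed with square-summable states and controls, needs one more hypothesis, and we identify it.

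## 1 INTRODUCTION

Let $H$ and $M$ be real Hilbert spaces, $A:H\to M$ a bounded linear operator, and $b\in M$. Let $Q:H\to H$ be bounded, self-adjoint and positive semi-definite. The problem of interest is

$$\min\ q(x)=\langle x,Qx\rangle \quad\text{subject to}\quad Ax=b,\quad x\in H. \tag{$\mathcal Q$}$$

Write $F$ for the feasible set, $K=\ker(Q)$ and $L=K^\perp$, so that $H=K\oplus L$. Schochetman, Smith and Tsui (1997), hereafter SST, showed in their Theorem 2.2 that the minimum is attained if $F\ne\emptyset$ and the following conditions hold:

**(1)** There is $\gamma>0$ such that $q(\xi)\ge\gamma\|\xi\|^2$ for all $\xi\in L$.

**(2)** The subspace $A(K)$ is closed in $M$.

Our purpose is to give a simpler proof under the same hypotheses.

The earlier proofs known to us convert $(\mathcal Q)$ into a best approximation problem. SST project $F$ onto $L$, set up an equivalent program there, and show that its feasible set is closed. They then renorm $L$, apply the best approximation theorem, and lift the solution to $F$. In a later paper (2001), they related existence to closedness of $K+\ker(A)$, which is equivalent to closedness of the projection of $\ker(A)$ onto $L$. Bauschke, Khan and Moursi (2026, Proposition 5) give a very short proof of this equivalence, which shortens the closedness step but leaves the others in place.

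The older theory of abstract splines (Atteia, 1965; Daniel and Schumaker, 1974) has the same plan. One writes $q(x)=\|Tx\|^2$, shows that $T(F)$ is closed, and takes its point nearest the origin. Corach, Maestripieri and Stojanoff (2002) characterize existence for all feasible $b$ by means of oblique projections.

These proofs pass to a limit twice: once to show that an image of $F$ is closed, and once inside the best approximation theorem. We observe that one passage to the limit does both jobs, so the constructions that connect the two can be discarded. The whole proof is then only two sentences longer than the usual proof of the best approximation theorem, which is a single step of the earlier arguments.

Neither ingredient is new. The parallelogram argument is classical (see Riesz, 1934), and the use of (2) is the computation in Lemma 2.1 of SST. Their proof was already short, and what we gain is fewer steps and prerequisites, not a new principle.

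Section 2 contains the proof, followed by a direct treatment of finite-dimensional truncations. Section 3 deduces the infinite horizon theorem of SST. Section 4 corrects their application to production planning.

## 2 EXISTENCE OF AN OPTIMAL SOLUTION

The only facts about Hilbert space used in the first proof are completeness and the decomposition $H=K\oplus L$. Note that adding an element of $K$ to $x$ does not change $q(x)$, because $Q$ is self-adjoint.

**THEOREM 2.1** (SST, Theorem 2.2). *If $F\neq\emptyset$ and conditions (1) and (2) hold, then $(\mathcal Q)$ has an optimal solution.*

PROOF. Let $\mu=\inf_F q\ge0$. Choose $x_n=\eta_n+\xi_n\in F$, with $\eta_n\in K$ and $\xi_n\in L$, such that $q(x_n)\to\mu$. Midpoints of feasible points are feasible, so (1) and the parallelogram identity give

$$
\begin{aligned}
\gamma\|\xi_n-\xi_m\|^2\le q(x_n-x_m)
&=2q(x_n)+2q(x_m)-4q\Big(\frac{x_n+x_m}{2}\Big)\\
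&\le 2q(x_n)+2q(x_m)-4\mu\ \longrightarrow\ 0
\end{aligned}
$$

as $m,n\to\infty$. Hence $\xi_n$ converges to some $\xi$. Then $A\eta_n=b-A\xi_n\to b-A\xi$, and by (2) this limit equals $A\eta$ for some $\eta\in K$. Thus $\eta+\xi\in F$, and

$$q(\eta+\xi)=q(\xi)=\lim q(\xi_n)=\lim q(x_n)=\mu. \qquad\blacksquare$$

This completes the proof of the main theorem. The rest of the paper concerns ways to verify its hypotheses.

REMARK. Separability, assumed by SST, was not used. Moreover, under (1), the same argument shows that $q$ attains its minimum on any non-empty convex set $F$ for which $F+K$ is closed. Indeed, $\xi_n\in F+K$ then gives $\xi\in F+K$. In particular, (2) may be replaced by closedness of $K+\ker(A)$, the condition studied by Schochetman, Smith and Tsui (2001).

We turn to truncations, for which $M$ is assumed separable. Let $M_1\subseteq M_2\subseteq\cdots$ be finite-dimensional subspaces with dense union in $M$, and let $J_i$ be the orthogonal projection onto $M_i$. Put $B=A|K$ and $B_i=J_iB$. The minimum modulus of an operator $T$ is

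$$\alpha_T=\inf\{\|Tx\|:\ x\in\ker(T)^\perp,\ \|x\|=1\},$$

where the complement is taken in the domain of $T$ and $\inf\emptyset=\infty$.

SST obtain the next result from an alternative formula for $\alpha_T$, strong convergence of $B_iB_i^*$, and the minimum modulus criterion for closed range. All three can be avoided by taking minimum norm solutions of the truncated equations. This device is the dual least squares method of inverse problems (see Clason, 2020, Chapter 8). See also Schochetman, Smith and Tsui (2006) on minimum norm elements of nested affine spaces.

**THEOREM 2.2** (SST, Theorem 2.6 and its Corollary). *If $\alpha_{B_i}\ge c>0$ for all $i$, then $B$ has closed range and $\alpha_B\ge c$.*

PROOF. Let $y\in\overline{B(K)}$. The space $B_i(K)$ is finite-dimensional, hence closed, so it contains $J_iy$. Take $\eta_i\in K$ orthogonal to $\ker(B_i)$ with $B_i\eta_i=J_iy$. Then $c\|\eta_i\|\le\|J_iy\|\le\|y\|$.

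For $j\ge i$, we have $B_i\eta_j=J_iB_j\eta_j=J_iy$. Thus $\eta_j-\eta_i$ lies in $\ker(B_i)$ and is orthogonal to $\eta_i$, which gives

$$\|\eta_j-\eta_i\|^2=\|\eta_j\|^2-\|\eta_i\|^2.$$

The bounded sequence $\|\eta_i\|^2$ is therefore non-decreasing, and $\{\eta_i\}$ is Cauchy. Its limit $\eta\in K$ satisfies $c\|\eta\|\le\|y\|$ and $J_iB\eta=J_iy$ for every $i$. Hence $B\eta=y$, and $B(K)$ is closed.

Finally, let $x\in K$ be orthogonal to $\ker(B)$, and take $y=Bx$. Since $\eta-x\in\ker(B)$, we get $c\|x\|\le c\|\eta\|\le\|Bx\|$. $\blacksquare$

Write $\sigma_+(Q)$ for the set of positive points of the spectrum of $Q$.

**COROLLARY** (SST, Theorem 2.7). *If $F\ne\emptyset$, $\inf_i\alpha_{B_i}>0$ and $\inf\sigma_+(Q)>0$, then $(\mathcal Q)$ has an optimal solution.*

PROOF. The spectral measure of $Q$ is supported in $\{0\}\cup[\gamma,\infty)$ for some $\gamma>0$, and its value at $\{0\}$ is the orthogonal projection onto $K$. This gives (1). Theorem 2.2 gives (2), so Theorem 2.1 applies. $\blacksquare$

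## 3 AN APPLICATION TO INFINITE HORIZON PROGRAMS

Let $H=\bigoplus_j\mathbf R^{n_j}$ and $M=\bigoplus_i\mathbf R^{m_i}$ be Hilbert sums, and let $b=(b_i)\in M$. Consider

$$\min\ \sum_{j=1}^\infty\langle x_j,Q_jx_j\rangle \tag{$\mathcal S$}$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i\quad(i=1,2,\ldots),\qquad x\in H.$$

Here $A_{10}=0$, each $Q_j$ is symmetric and positive semi-definite, and the norms of all the matrices are uniformly bounded. This is an instance of $(\mathcal Q)$ with $Q=\bigoplus_jQ_j$.

Let $E_j$ be the orthogonal projection of $\mathbf R^{n_j}$ onto $K_j=\ker(Q_j)$. Let $C_k$ be the block matrix $(A_{ij}E_j)_{1\le i,j\le k}$, where $A_{ij}=0$ unless $j\in\{i-1,i\}$. The following proof does not require the spectrum of the infinite direct sum to be determined.

**THEOREM 3.1** (SST, Theorem 3.2). *Suppose that $(\mathcal S)$ is feasible, that $\inf_k\alpha_{C_k}>0$, and that all positive eigenvalues of the $Q_j$ are at least some $\gamma>0$. Then $(\mathcal S)$ has an optimal solution.*

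PROOF. We have $K=\bigoplus_jK_j$ and $L=\bigoplus_jK_j^\perp$. Diagonalizing $Q_j$ shows that $\langle\xi_j,Q_j\xi_j\rangle\ge\gamma\|\xi_j\|^2$ for $\xi_j\in K_j^\perp$. Summing over $j$ gives (1).

Let $M_k$ be the sum of the first $k$ summands of $M$. The operators $B_k$ and $C_k$ agree on $K_1\oplus\cdots\oplus K_k$, and each vanishes on the orthogonal complement of this space in its own domain. Hence $\alpha_{B_k}=\alpha_{C_k}$, and Theorem 2.2 gives (2). Now apply Theorem 2.1. $\blacksquare$

## 4 AN APPLICATION TO PRODUCTION PLANNING

Given an initial inventory $y_0\in\mathbf R$ and demands $d\in\ell^2$, consider the regulator problem

$$\min\ \sum_{j=1}^\infty\,(r_jy_j^2+s_ju_j^2) \tag{$\mathcal R$}$$

subject to

$$y_i=y_{i-1}+u_i-d_i\quad(i=1,2,\ldots),\qquad y,u\in\ell^2.$$

The requirement $y,u\in\ell^2$ is the one imposed when SST treat this problem as a case of $(\mathcal S)$. Their assumptions on the costs amount to the existence of constants $0<\gamma\le\Gamma$ such that

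$$s_j\in[\gamma,\Gamma],\qquad r_j\in\{0\}\cup[\gamma,\Gamma],\qquad j=1,2,\ldots. \tag{3}$$

Section 4 of SST concludes that (3) ensures an optimal solution. In the square-summable setting, it does not.

EXAMPLE. Let $s_j=1$ for all $j$, $r_1=1$, and $r_j=0$ for $j\ge2$. Let $y_0=0$, $d_2=1$, and $d_j=0$ otherwise. Take $u_j=1/n$ for $3\le j\le n+2$ and $u_j=0$ otherwise. The resulting $y$ is finitely supported and the cost is $1/n$, so the infimum is zero. But zero cost forces $u=0$, and then $y_j=-1$ for all $j\ge2$, so $y\notin\ell^2$.

The general theorems of SST are unaffected. The missing hypothesis is as follows.

**THEOREM 4.1.** *Assume (3). Problem $(\mathcal R)$ has an optimal solution for every $y_0\in\mathbf R$ and $d\in\ell^2$ if and only if there is an integer $p\ge1$ such that no more than $p$ consecutive $r_j$ vanish.*

PROOF. By absorbing $y_0$ into $d_1$, we may take $y_0=0$. Also put $y_j=0$ for $j<0$. The constraint is $A(y,u)=d$, where $A(y,u)_i=y_{i-1}-y_i+u_i$, and $(0,d)$ is feasible. By (3), condition (1) holds and

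$$K=\{(y,0):\ y\in\ell^2,\ y_j=0\text{ whenever }r_j>0\}.$$

Suppose that $p$ exists, and let $(y,0)\in K$. For each $j\ge1$, one of $y_{j-p},\ldots,y_j$ is zero. Telescoping and the Cauchy–Schwarz inequality give

$$y_j^2\le p\sum_{i=j-p+1}^{j}(y_{i-1}-y_i)^2.$$

Summing over $j$ yields $\|y\|\le p\,\|B(y,0)\|$. Thus $B$ is bounded below, its range is closed, and Theorem 2.1 applies.

Suppose that no such $p$ exists. For each $n$, let $y$ be the indicator of $n$ consecutive indices at which $r_j=0$. Then $(y,0)\in K$, $\|y\|=\sqrt n$ and $\|B(y,0)\|=\sqrt2$. So $B$ is not bounded below, although it is injective because $y_0=0$. By the bounded inverse theorem, $B(K)$ is not closed.

Choose $d\in\overline{B(K)}\setminus B(K)$. For each $(y,0)\in K$, the point $(y,\,d-B(y,0))$ is feasible and costs at most $\Gamma\|d-B(y,0)\|^2$. The infimum is therefore zero. A feasible point of zero cost would lie in $K$, contrary to $d\notin B(K)$. $\blacksquare$
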